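# Incremental Feasibility for Tall Dense Linear and Product-Domain Programs in Nearly Linear Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints $A_ix\in K_i$ on a point $x\in(-1,1)^d$ arrive one at a time. Each $K_i$ is a convex set of constant dimension with a self-concordant barrier of constant parameter; half-lines give linear programming. After every insertion we must output a point satisfying all constraints so far, or stop and declare that the feasible region contains no ball of radius $r$.

We give a randomized algorithm that handles $n$ insertions in total time $\widetilde O(nd+d^3)$ against an oblivious adversary and $\widetilde O(nd+d^5)$ against an adaptive one. Time counts real arithmetic operations and oracle calls, and $\widetilde O$ hides powers of $\log(nd/r)$. On tall inputs, an insertion therefore has amortized cost $\widetilde O(d)$, the cost of reading a dense constraint. Existing cutting-plane methods give total time $\widetilde O(nd^2+d^3)$.

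We also maintain a solution below a fixed risk threshold as nonnegative losses with bounded product-domain duals are inserted obliviously. This takes total time $\widetilde O(nd+\mathrm{poly}(d))$, with polylogarithmic dependence on the accuracy.

The main tool is a compression lemma. It shows that the barriers of $\widetilde O(d)$ sampled constraints stabilize the whole input, even though the trajectory depends on the sample.

## 1 Introduction

Many estimation problems minimize a sum of $n$ convex losses, or impose $n$ convex constraints, each depending on a few linear forms in $x\in\mathbb R^d$. When the data are dense and $n\gg d$, the natural target running time is the input size $nd$.

Interior-point methods reach this target for static inputs. Linear programs can be solved in time $\widetilde O(nd+d^3)$ [BLSS20], and in fact $\widetilde O(nd+d^{2.5})$ [BLL+21]. Empirical risk minimization (ERM) is dual to the product-domain program

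$$\min\{c^\top u:\ u\in K_1\times\cdots\times K_n,\ A^\top u=b\}.\tag{1}$$

Liu et al. [LPT+25] solve (1) in time $\widetilde O(nd+d^{11})$. Zhang and Wright [ZW26] obtain $\widetilde O(nd+d^{2.5})$ for barriers of parameter one.

These algorithms need the whole input in advance. In constraint generation and online learning, the input arrives in pieces and an answer is due after each piece. A cutting-plane method changes its answer only $\widetilde O(d)$ times and spends $\widetilde O(d^3)$ time on its own computations [LSW15, JLSW20]. However, each new point must be checked against all the old constraints, which brings the total to $\widetilde O(nd^2+d^3)$. We know of no better bound in the literature, even for linear constraints. This leads to our question:

*Can a tall program be kept feasible throughout a sequence of insertions in the nearly linear time needed to solve it once?*

### 1.1 Our Results

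Fix constants $k,\nu\ge1$. A *block* consists of a matrix $A_i$ with $d$ columns and at most $k$ rows, and a closed convex set $K_i$ with a $\nu$-self-concordant barrier $\phi_i$. At an interior point of $K_i$, an oracle returns the value, gradient and Hessian of $\phi_i$. At any other point $z$, it returns $g\ne0$ with $g^\top(z'-z)\le0$ for all $z'\in K_i$.

Oracle calls, real arithmetic (including square roots and logarithms) and Gaussian samples have unit cost. An upper bound $n$ on the number of insertions is given. An *oblivious* adversary fixes the insertions in advance. An *adaptive* adversary sees all previous outputs.

**Theorem 1 (Incremental feasibility).** *Given $r\in(0,1)$, there is a randomized algorithm with the following guarantee with high probability. After insertion $j$, it either outputs a point of*

$$P_j=\{x\in(-1,1)^d:\ A_ix\in\operatorname{int}K_i\text{ for all }i\le j\},$$

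*or halts and correctly declares that $P_j$ contains no ball of radius $r$. The output changes $O(d\log^2(2nd/r))$ times. The total time is $\widetilde O(nd+d^3)$ against an oblivious adversary and $\widetilde O(nd+d^5)$ against an adaptive adversary.*

The amortized time is $\widetilde O(d)$ once $n\ge d^2$ in the oblivious case, or $n\ge d^4$ in the adaptive case. For dense inputs this is optimal up to logarithms. An adversary who learns only whether the algorithm has halted is effectively oblivious.

**Corollary 2 (Linear programming).** *Consider minimizing $c^\top x$ over $\|x\|_\infty\le R$ as constraints $a_i^\top x\le b_i$ are inserted, where $\|c\|_2,\|a_i\|_2\le1$ and $0<\varepsilon<R$. Call a point $\varepsilon$-feasible if it violates no constraint by more than $\varepsilon$.*

1. *Given $\tau$, we can maintain an $\varepsilon$-feasible point of cost at most $\tau+\varepsilon$, or halt and correctly report $\mathrm{OPT}>\tau$. The time is that of Theorem 1 with $r=\varepsilon/(4R)$.*
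2. *If $\mathrm{OPT}$ stays in $[1,U]$ and $0<\delta\le1$, we can maintain an $\varepsilon$-feasible point of cost at most $(1+\delta)\mathrm{OPT}+\varepsilon$. The time grows by a factor $\widetilde O(\delta^{-1}\log 2U)$.*

For ERM, a block also carries a vector $c_i$, and $K_i$ is compact and contains $0$. Put

$$f(x)=-b^\top x+\sum_i h_i(A_ix-c_i),\qquad h_i(z)=\max_{u\in K_i}u^\top z\ge0.$$

This includes absolute, hinge and quantile losses, and sums of Euclidean norms. By the minimax theorem,

$$\min_{\|x\|_\infty\le1}f(x)=\max_{u\in\prod K_i}\lambda(u),\qquad \lambda(u)=-c^\top u-\|A^\top u-b\|_1.\tag{2}$$

Up to sign, the right side is (1) with its equality constraints penalized.

**Theorem 3 (Incremental ERM).** *Suppose that $0\in K_i$, and that $\tau$, all coordinates of points of $K_i$, and all entries of $A,b,c$ have magnitude at most $U\ge1$. Assume unit-cost access also to the values and gradients of the conjugates $\phi_i^*$, and let $0<\varepsilon<1$.*

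*Against an oblivious adversary and with high probability, we can output after every insertion a point $x\in[-1,1]^d$ with $f(x)\le\tau$, or halt with $u\in\prod K_i$ satisfying $\lambda(u)\ge\tau-\varepsilon$. The cost is $\widetilde O(nd+d^5)$ plus $O(\log(2ndU/\varepsilon))$ static solutions of (2) to accuracy $\varepsilon/8$. In total this is $\widetilde O(nd+d^{11})$, or $\widetilde O(nd+d^5)$ when the $K_i$ are intervals.*

All bounds are amortized and concern insertions only. The polylogarithmic dependence on accuracy is for a fixed threshold; we do not track a changing optimum at that cost.

### 1.2 Related Work

**Dynamic optimization.** Dynamic interior-point methods were developed for maximum flow in [BLS23], and incremental minimum-cost flow with a threshold is solved in almost-linear time in [CKL+24]. These methods use graph structure. Partially dynamic packing and covering programs admit efficient approximation by multiplicative weights [BKS23]. Tracking the least-squares optimum to high accuracy under insertions needs amortized time $d^{2-o(1)}$ under the OMv conjecture [JPW23].

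**Cutting planes and sampling.** The caps, renewals and determinant argument of Section 4 are due to Atkinson and Vaidya [AV95]. We add sampled barriers and keep discarded cuts at a small weight. Raising the sampling rate of troublesome constraints follows Clarkson [Cla95] and Welzl [Wel88]. Our compression lemma uses the perceptron argument [Nov62] and a leave-one-out leverage calculation in the style of [CLM+15]. Deducing generalization from short descriptions goes back to [LW86]; see [DFH+15] for adaptive settings.

**Fast interior-point methods.** Lazy Hessians, dyadic time windows and trees of sketches are standard in [LS15, BLSS20, BLL+21, LPT+25]. Like [ZW26], we use Bregman divergences and need only ordinary self-concordance. We maintain no Lewis weights and allow any constant barrier parameter.

## 2 Overview

**Stable centers.** A constraint needs no attention while the current point stays in its Dikin ellipsoid. Sketches can find the constraints that need attention in time $\widetilde O(d)$ each. It therefore suffices to make a typical constraint need attention $\widetilde O(1)$ times.

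A cutting-plane method takes $\widetilde O(d)$ steps, but the Bregman divergences between its centers telescope. At every time scale they sum to $\widetilde O(d)$. If every constraint had a barrier of weight $d/n$, this would give the stability we need. Recentering such a barrier is expensive, so we include only $\widetilde O(d)$ sampled constraints, each of weight $\gamma=1/\mathrm{polylog}$.

**From the sample to all constraints.** The trajectory depends on the sample. Its $\widetilde O(d)$ points have $\widetilde O(d^2)$ coordinates, far too many for a union bound with our sample size.

We show that $\widetilde O(d)$ bits suffice to identify the constraints that frequently need attention. This bound does not depend on $\gamma$, so the sample can be made larger than the description. At most half of the constraints can then be troublesome. We sample those again at twice the rate, and continue for $O(\log n)$ levels.

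**Losses.** A static solution of (2) supplies a linear minorant for each loss. After subtracting the minorants, a constant-factor approximation suffices until the remaining gap to the threshold shrinks by a constant factor.

## 3 Preliminaries

### 3.1 Notations

Let $\mathcal Q=(-1,1)^d$ and $L=\log(nd/r)+L_0$, where $L_0$ is a large constant. "With high probability" (w.h.p.) means probability at least $1-e^{-L}$. Individual events are given failure probability $e^{-CL}$ for a sufficiently large constant $C$. Hidden constants may depend on $k$ and $\nu$.

For positive semidefinite matrices, write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\|h\|_X^2=h^\top Xh$. Write $X\approx_cY$ if $Y/c\preceq X\preceq cY$.

Time runs over $[0,T]$ with $T=2^J$. A *window* is an integer interval $[a,b]$ whose length is a power of two dividing $a$. Every integer interval splits into at most $2J$ maximal windows, and every window inside it lies in one of these.

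We use the Johnson–Lindenstrauss lemma [JL84] in two forms. A Gaussian sketch of dimension $O(L/\delta^2)$ w.h.p. preserves, within a factor $1\pm\delta$:

- the Frobenius norms of any $e^{O(L)}$ fixed matrices;
- all lengths in any $e^{O(L)}$ fixed subspaces of dimension at most $k$.

### 3.2 Self-concordant Barriers

Let $\omega(t)=t-\log(1+t)\ge\frac14\min\{t,t^2\}$ for $t\ge0$. Let $\phi$ be self-concordant, and write $\|h\|_x=\|h\|_{\nabla^2\phi(x)}$. We use the following standard facts [NN94, Nes04].

- **(S1)** If $\rho=\|y-x\|_x<1$, then $y\in\operatorname{dom}\phi$ and $\|\nabla\phi(y)-\nabla\phi(x)\|_x^*\le\rho/(1-\rho)$. If $\rho\le1/4$, then $\nabla^2\phi(y)\approx_2\nabla^2\phi(x)$.
- **(S2)** $\phi(y)\ge\phi(x)+\nabla\phi(x)^\top(y-x)+\omega(\|y-x\|_x)$.

If $\phi$ is a barrier of parameter $\nu$, then in addition:

- **(S3)** $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$, and $\nabla\phi(x)^\top(y-x)\le\nu$ for $y$ in the domain. If $x\pm h$ are both in the domain, then $\|h\|_x\le3\nu$.
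- **(S4)** $\phi((1-\rho)z+\rho y)\le\phi(y)+\nu\log(1/\rho)$ for $0<\rho\le1$, $y$ in the domain, and $z$ in its closure.

By (S4), a barrier whose domain contains a ball of radius $e^{-O(L)}$ around $x\in\mathcal Q$ satisfies $\phi(x)\le\inf_{\mathcal Q}\phi+O(L)$.

## 4 A Stable Cutting-Plane Method

The method maintains a function $F_t=\sum_jw_jf_j$ and a center $x_t$. Fix $\alpha=1/100$ and a parameter $\gamma\in[e^{-2L},L^{-2}]$. There are two kinds of terms.

- *Heavy terms* have weight $1$. They are the logarithmic barriers of the $2d$ faces of $\mathcal Q$ and of the *active cuts*. Each cut has a unit normal $a_j$, a slack $s_j(x)$, and a *cap* $\kappa_j$.
- *Light terms* have weight $\gamma$. They are the logarithmic barriers of *retired cuts*, and self-concordant *sampled terms* supplied by a client.

Each term depends on at most $k$ linear forms. In the analysis, additive constants are chosen so that $\inf_{\mathcal Q}f_j=0$.

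Write $H_j(x)=\nabla^2f_j(x)$ and $\|h\|_{j,x}=\|h\|_{H_j(x)}$. Let $G_t\succeq I$ be the sum of the Hessians of the heavy terms at $x_t$. Initially only the faces are present, and $x_0=0$.

**Algorithm 1: Round $t$**

1. Draw a fresh Gaussian sketch $Z$ with $O(L)$ columns, so that $BZZ^\top B^\top\approx_4BG_t^{-1}B^\top$ for each matrix $B$ of at most $k$ rows used in this round. Put $\sigma(a)=\|Z^\top a\|_2$.
2. Call an active cut *overdue* if $s_j(x_t)>e\kappa_j$. If some overdue cut has $\sigma(a_j)<\alpha s_j(x_t)$, retire it and go to step 4. Otherwise *renew* all overdue cuts by setting $\kappa_j=s_j(x_t)$.
3. Let the client add sampled terms, until it has added $\lceil1/\gamma\rceil$ of them or supplies a unit vector $a$. In the latter case, add an active cut with slack $s(x)=\sigma(a)/\alpha-a^\top(x-x_t)$ and cap $e\,s(x_t)$.
4. Compute $x_{t+1}$ with $\|\nabla F_{t+1}(x_{t+1})\|_1\le1/16$.

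Step 4 gives

$$|\nabla F_t(x_t)^\top(x-x_t)|\le1/8\qquad\text{for }x\in\mathcal Q.\tag{3}$$

Throughout this section we make the following assumption.

**Assumption B.** There is a ball $\mathcal B$ with center $y$ and radius $e^{-O(L)}$ whose concentric double lies in $\mathcal Q$ and satisfies all cuts. The sampled terms are at most $e^{O(L)}$ on $\mathcal B$. Their total weight is $O(dL)$, and their weighted sum at $y$ is $O(dL^2)$.

### 4.1 Number of Rounds

**Lemma 4.** *There is $T=2^J=\Theta(dL^2)$, independent of $\gamma$, such that fewer than $T$ rounds occur. At all times, $H_j(x_t)\preceq e^{O(L)}I$.*

*Proof.* Consider the first $T$ rounds, during which there are $e^{O(L)}$ terms. For $z\in\mathcal B$, (S2) and (3) give

$$\sum_jw_j\,\omega(\|z-x_t\|_{j,x_t})\le F_t(z)+1\le e^{O(L)}.$$

The lower bound on the radius of $\mathcal B$ now yields the Hessian bound. Consequently, all slacks at centers and all caps lie in $[e^{-O(L)},e^{O(L)}]$.

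We next count the cuts active at a given time. Order them by their last creation or renewal. When cut $j$ received its cap, in round $t$ say, we had $\|a_j\|_{G_t^{-1}}\ge\alpha\kappa_j/(2e)$. Every earlier cut $j'$ in the order then had slack at most $e\kappa_{j'}$. Hence

$$\frac{1}{\kappa_j^2}\,a_j^\top\Big(I+\sum_{j'<j}\frac{a_{j'}a_{j'}^\top}{\kappa_{j'}^2}\Big)^{-1}a_j\ge\frac{\alpha^2}{4e^4}.$$

Thus adding each cut multiplies the determinant of the matrix in parentheses by $1+\Omega(1)$. The final determinant is $e^{O(dL)}$, so there are $O(dL)$ active cuts.

Let $\Psi_t\ge\Psi_0\ge0$ denote the minimum of $F_t$ when each active cut is instead normalized as $\log(\kappa_j/s_j(x))$. We verify that this potential never decreases, and that it increases by at least $1/2$ whenever a cut is added or retired. Renewals and sampled terms only increase the function.

A new cut has value $1$ at $x_t$, and its gradient has $G_t^{-1}$-norm at most $2\alpha$. Apply (S2) to the sum of the old heavy terms and convexity to everything else. The gain is at least

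$$1-\tfrac18+\min_{v\ge0}\big(\omega(v)-3\alpha v\big)\ge\tfrac12.$$

A cut being retired has value below $-1$ at $x_t$, and its gradient also has norm at most $2\alpha$. The remaining heavy terms therefore have Hessian at least $G_t/2$. The same estimate applies to removing the cut, and restoring it as a nonnegative light term loses nothing.

Suppose that $T_c$ rounds add or retire a cut. At $y$, each active cut contributes $O(L)$, and each retired cut contributes $O(\gamma L)\le1/4$. Therefore $T_c/2\le O(dL^2)+T_c/4$. Every other round adds sampled weight at least $1$, so there are $O(dL)$ such rounds. ∎

### 4.2 Stability of Centers

For a window $W=[a,b]$, define

$$\Delta_W=x_b-x_a,\qquad D_W=\sum_{j\text{ in }F_a}w_j\,\omega(\|\Delta_W\|_{j,x_a}),$$

using the weights in $F_a$. A run that stops early is padded to length $T$ with rounds in which nothing changes.

Each term stores a Hessian $\overline H_j=H_j(x_s)$ from some time $s$. It is *refreshed* at time $t$ if $\|x_t-x_s\|_{j,x_s}>1/4$. By (S1), we always have $\overline H_j\approx_2H_j(x_t)$.

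**Lemma 5.** *We have $\sum_WD_W=O(JLT)$. The total weight of refreshed terms, counted with multiplicity, is $O(J^3LT)$.*

*Proof.* No term is ever removed, so $x_b\in\operatorname{dom}F_a$. Added terms are nonnegative, and each retirement lowers the value at $x_b$ by $O(L)$. Thus $F_a(x_b)\le F_b(x_b)+O(L(b-a))$. By (S2) and (3),

$$D_W\le\min F_b-\min F_a+O(L(b-a)).$$

For each window length, these bounds telescope to $O(LT)$, since $0\le\min F_t\le F_t(y)=O(T)$.

The interval ending at a refresh and starting when the previous Hessian was stored splits into at most $2J$ windows. By the triangle inequality and (S1), one of them has $\|\Delta_W\|_{j,x_a}=\Omega(1/J)$. Charge the refresh to this contribution to $D_W$. ∎

### 4.3 Cost of Recentering

**Lemma 6.** *If $1/\gamma=\widetilde O(d)$, the method takes total time $\widetilde O(d^5)$. The time is $\widetilde O(d^3)$ if $1/\gamma=L^{O(1)}$ and every sampled term is a $\nu$-self-concordant barrier satisfying $\langle H_j(x_t),G_t^{-1}\rangle=O(1)$ when added.*

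*Proof.* The proof of Lemma 4 also bounds the Hessian near the exact minimizer. Minimizing to accuracy $e^{-CL}$, for a large constant $C$, therefore suffices in step 4.

In the first case there are $\widetilde O(d^2)$ terms, so a value, gradient or separation query costs $\widetilde O(d^3)$. Vaidya's method [Vai96] reaches the required accuracy with $O(dL)$ queries and $\widetilde O(d^3)$ additional work per query. Multiplying by $T$ gives the bound.

In the second case there are $\widetilde O(d)$ terms. Maintain the inverses of the weighted sum of stored Hessians and of its heavy part, using updates of rank at most $k$. Lemma 5 bounds the number of updates by $\widetilde O(d)$, and each costs $O(d^2)$. If the stored heavy Hessian is $B^\top B$, take $Z=(B^\top B)^{-1}B^\top\Gamma$ for a Gaussian sketch $\Gamma$. This costs $\widetilde O(d^2)$ per round.

By (S1) and (S4), each new term has value $O(L)$ at $x_t$, and their total weight is $O(1)$. Together with the retirement estimate in Lemma 4, this gives $F_{t+1}(x_t)-\min F_{t+1}=O(L)$.

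The function $F_{t+1}/\gamma$ is self-concordant. Damped Newton steps with constant-factor Hessian approximations therefore finish in $q=O(L/\gamma)$ steps, each of local norm at most $1/8$. During these steps, use a temporary copy of the inverse, and update a term whenever its accumulated local step lengths exceed $1/8$. Each update consumes $\Omega(1/q)$ of squared length. The squared lengths sum to $O(q)$ over all terms and steps, so there are $O(q^2)$ temporary updates. Recentering thus costs $\widetilde O(d^2)$ per round. ∎

## 5 Tracking Data Structure

The following is a variant of the sampling trees in [BLL+21, LPT+25].

**Lemma 7.** *We can maintain up to $n$ matrices $C_i$, each with at most $k$ rows, in time $\widetilde O(d)$ per insertion or deletion. A query $h$ reports each $i$ independently with probability $1-\exp(-\|C_ih\|_2^2)$. If it reports $s$ indices, it costs $\widetilde O(d(1+s))$. These guarantees hold w.h.p. for $e^{O(L)}$ adaptively chosen operations.*

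*Proof.* Put the indices at the leaves of a balanced binary tree. Each node stores $\sum_i\Gamma_iC_i$ over its leaves, where the $\Gamma_i$ are blocks of a Gaussian sketch with $O(L^3)$ rows. This estimates each subtree's mass $\sum_i\|C_ih\|_2^2$ within a factor $1\pm1/(100L)$.

Descending according to the estimates proposes leaf $i$ with a computable probability $p_i$, within a factor $2$ of its share of the total mass. Let $\widehat m$ be the estimate at the root. Simulate proposals at Poisson rate $4\widehat m$, and accept $i$ with probability $\|C_ih\|_2^2/(4\widehat mp_i)$. This probability lies in $[1/16,1]$. Temporarily delete each accepted index, and stop at time $1$.

Each index is accepted at exactly the required rate, and each acceptance takes $O(L)$ proposals w.h.p. While the estimates are accurate, the distribution of the answer does not depend on the sketch. We may therefore couple the run to one with an ideal sampler, whose operations are independent of the sketch, and apply a union bound there. ∎

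Suppose each block $i$ has an associated self-concordant function of $x$, with Hessian $H_i(x)$. To *start an episode* for this block in round $s$, form a matrix with

$$C_i^\top C_i=\beta H_i(x_s),\qquad\beta=CJL,$$

where $C$ is a large constant.

Whenever $x_b$ is computed, query $\Delta_W$ for each window $W=[a,b]$. The query is made on the blocks whose current episodes started by round $a$. Reporting a block ends its episode. We keep one tree for each window length, and insert a block when the first eligible window of that length begins.

Equivalently, each episode has an independent exponential threshold of mean $1$. It ends when $\beta\sum_W\|\Delta_W\|_{i,x_s}^2$, summed over its queries, exceeds the threshold. Call a completed episode *long* if its threshold was at least $1$.

**Lemma 8.** *W.h.p., every episode that started at $s$ and is still running in round $t$ satisfies $\|x_t-x_s\|_{i,x_s}\le1/4$. Tracking costs $\widetilde O(d)$ per episode and per round.*

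*Proof.* All thresholds are $O(L)$ w.h.p. Split $[s,t]$ into at most $2J$ windows, all of which have been queried. Cauchy–Schwarz gives $\|x_t-x_s\|_{i,x_s}^2\le O(JL/\beta)\le1/16$. The cost follows from Lemma 7. ∎

## 6 Incremental Feasibility

### 6.1 Implementation

In this section, $H_i(x)$ is the Hessian of $\phi_i(A_ix)$. Put $N=d/\gamma$, and let $q^*\ge0$ be the least integer with $2^{q^*}N\ge n$. An integer parameter $M$ is chosen below. A block is *pending* if it has been inserted and has no running episode.

**Algorithm 2: The client in round $t$**

Repeat the following until Algorithm 1 ends the round.

1. If no block is pending, output $x_t$ and read the next insertion.
2. Take the first pending block $i$. Factor $A_iZZ^\top A_i^\top=\sum_{l\le k}\zeta_l\zeta_l^\top$, and test the points $A_ix_t\pm\zeta_l$.
3. If a test point is outside $\operatorname{int}K_i$, with separating vector $g$, supply the unit vector in direction $A_i^\top g$. The block remains pending.
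4. Otherwise start an episode for $i$. If this is its $(qM+1)$-st episode and $q\le q^*$, the block *enters level $q$*. If also $q<q^*$, toss a fresh coin and add $\phi_i(A_ix)$ as a sampled term with probability $2^qN/n$.

Halt if more than $n2^{-q}$ blocks enter some level $q$, or if more than $2N$ are sampled at one level. Halt also if $A_i^\top g=0$, or if the bounds of Lemmas 4 and 6 on rounds, Hessians or recentering time are exceeded.

The output does not change within a round. Hence the sequence of blocks that would be tested if no test failed is independent of $Z$, even for an adaptive adversary. The sketch guarantee therefore holds w.h.p.

If all tests on a block pass, (S3) gives

$$\langle H_i(x_t),G_t^{-1}\rangle\le4k(3\nu)^2=O(1).\tag{4}$$

If a test fails, put $a=A_i^\top g$. Every feasible $x$ then satisfies $a^\top(x-x_t)\le|g^\top\zeta_l|\le\|Z^\top a\|_2$, so the new cut is valid. Moreover, $a\ne0$ whenever the feasible region is nonempty, because the test point lies in the range of $A_i$.

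Call an initial segment of a run *regular* if its current feasible region contains a ball of radius $r$, and the sketch and tracking guarantees have held. By (S4) and the halting rules, regular runs satisfy Assumption B.

### 6.2 Compression of the Trajectory

**Lemma 9 (Compression).** *There is $\Lambda=L^{O(1)}$, independent of $\gamma$ and $M$, with the following property. Each sequence of blocks determines a family $\mathcal F$ of at most $e^{d\Lambda}$ sets of block–window pairs. Every regular run on that sequence has a set $\mathcal E\in\mathcal F$, involving only completed windows, such that:*

*(a) Every long episode of block $i$ contains a window $V$ with $(i,V)\in\mathcal E$.*

*(b) There are at most $N\Lambda$ pairs $(j,V)$ such that $j$ is a sampled term present at the start of $V$ and its block $i$ satisfies $(i,V)\in\mathcal E$.*

*Proof.* Fix the run. Every exponent of $L$ in this proof is independent of $\gamma$ and $M$.

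**Step 1: A skeleton of the Hessian.** For the analysis only, *keep* each sampled term independently with probability $\gamma$. The *skeleton* at time $t$ consists of the heavy terms and kept sampled terms of $F_t$, all with weight $1$.

Each stored Hessian is supported on the row space of a block or face and is bounded by $e^{O(L)}$. Round it within that space to a matrix $\widehat H_j$ satisfying

$$\overline H_j\preceq\widehat H_j\preceq\overline H_j+e^{-20L}I.$$

Given the blocks, $O(L)$ bits specify $\widehat H_j$. The additive error is negligible in all estimates below.

A heavy or sampled term is *steady* on $V=[a,b]$ if it is present, with the same weight and stored Hessian, at all times in $V$. Define

$$S_t=I+\sum_{\text{skeleton at }t}\widehat H_j,\qquad S_V=I+\sum_{\text{steady skeleton terms}}\widehat H_j,\qquad Q_V=\sum_{W\subseteq V}\Delta_W\Delta_W^\top.$$

Then $S_t\succeq G_t/2$, and $S_V\preceq S_t$ for $t\in V$. Let $u_V$ count the terms that belong to the skeleton at some time in $V$ but are not steady on $V$.

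For a steady term, every $\Delta_W$ with $W\subseteq V$ has local norm $O(1)$. Its squared norm is therefore within a constant of its $\omega$-value. Also $\|\Delta_W\|_2^2=O(D_W)$, because the faces of the cube are heavy terms. Each window lies in $O(J)$ others, so Lemma 5 gives

$$\sum_V\Big(\operatorname{tr}Q_V+\sum_{j\text{ steady on }V}w_j\langle\widehat H_j,Q_V\rangle\Big)\le dL^{O(1)}.\tag{5}$$

Each heavy or sampled term is in the skeleton with probability equal to its weight. By (5) and Lemmas 4 and 5, each of

$$\#\{\text{changes to the skeleton or its Hessians}\},\qquad\sum_Vu_V,\qquad\sum_V\langle S_V,Q_V\rangle\tag{6}$$

has expectation at most $dL^{O(1)}$.

**Step 2: Long episodes produce events.** For $V=[a,b]$, put

$$R_V=S_V^{-1}-S_a^{-1}+Q_V\succeq0.$$

This matrix records the loss of curvature and the movement during $V$. Call $(i,V)$ a *$(C,\theta)$-event* if $A_ix_a\in\operatorname{int}K_i$ and

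$$\langle H_i(x_a),S_a^{-1}\rangle\le C,\qquad\langle H_i(x_a),R_V\rangle\ge\theta.$$

Consider a long episode of block $i$ starting at $s$, and put $H=H_i(x_s)$. By (4), $\langle H,S_s^{-1}\rangle\le C_1$ for a constant $C_1$. Split the episode into at most $2J$ maximal windows. Their values of $\langle H,Q_V\rangle$ sum to at least $1/\beta$. Choose the first with $\langle H,R_V\rangle\ge1/(2J\beta)$.

Across each earlier window $V'=[a',b']$,

$$\langle H,S_{b'}^{-1}\rangle\le\langle H,S_{V'}^{-1}\rangle\le\langle H,S_{a'}^{-1}\rangle+\frac1{2J\beta}.$$

Hence $\langle H,S_a^{-1}\rangle\le C_1+1$ at the start $a$ of the chosen window. Lemma 8 gives $H_i(x_a)\approx_2H$. Every long episode therefore contains a $(C_0,\theta_0)$-event, where

$$C_0=2C_1+2,\qquad\theta_0=\frac1{4J\beta}.$$

**Step 3: Sampled terms have few events.** Put $\theta=\theta_0/256$. We count the $(4C_0,\theta)$-events $(j,V)$ for which the sampled term $j$ is present at the start of $V$.

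By Lemma 5, at most $NL^{O(1)}$ such pairs have $j$ not steady on $V$. By (5), at most $NL^{O(1)}$ steady pairs have $\langle H_j(x_a),Q_V\rangle\ge\theta/2$. Every remaining event has $j$ steady and

$$\langle\widehat H_j,S_a^{-1}\rangle=O(1),\qquad\langle\widehat H_j,S_V^{-1}-S_a^{-1}\rangle\ge\theta/4.\tag{7}$$

Write $\widehat H_j=BB^\top$. Let $S_a^-$ and $S_V^-$ be the skeleton matrices with term $j$ omitted, and put

$$X=B^\top(S_a^-)^{-1}B,\qquad X'=B^\top(S_V^-)^{-1}B\succeq X,$$

$$\xi_{j,V}=\operatorname{tr}\big((I+X)^{-1}-(I+X')^{-1}\big)\ge0.$$

The quantity $\xi_{j,V}$ is independent of whether $j$ is kept. If $j$ is kept, the Woodbury identity gives

$$\xi_{j,V}=\langle\widehat H_j,S_V^{-1}-S_a^{-1}\rangle.$$

If $j$ is not kept, (7) says that $\operatorname{tr}X=O(1)$ and $\operatorname{tr}(X'-X)\ge\theta/4$. Move from $X$ toward $X'$ until the trace has increased by $\theta/4$. Eigenvalues remain $O(1)$ along this segment, so the trace of the inverse decreases by $\Omega(\theta)$. In both cases, (7) implies $\xi_{j,V}=\Omega(\theta)$.

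Summing over steady sampled terms and using independence,

$$\mathbb E\sum_j\xi_{j,V}=\frac1\gamma\,\mathbb E\sum_{j\text{ kept}}\xi_{j,V}\le\frac1\gamma\,\mathbb E\langle S_V,S_V^{-1}-S_a^{-1}\rangle\le\frac k\gamma\,\mathbb E\,u_V.$$

The last inequality holds because $S_a-S_V$ has rank at most $ku_V$. The expected number of events being counted is thus $NL^{O(1)}$. By Markov's inequality, we may fix the kept terms so that this count and all three quantities in (6) obey their bounds.

**Step 4: Encoding the events.** The history of the skeleton takes $dL^{O(1)}$ bits and determines every $S_t$ and $S_V$. It remains to encode $x_t$ and $Q_V$ approximately. Fix a sufficiently small $\eta=L^{-O(1)}$.

We use the following observation. Given $S\succ0$ and a subspace $\mathcal U$, any $z\in\mathcal U$ has an approximation $\widehat z\in\mathcal U$, described by $O(L(1+\|z\|_S^2/\eta^2))$ bits, such that

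$$\|z-\widehat z\|_H^2\le\eta^2\langle H,S_{\mathcal U}^{-1}\rangle\tag{8}$$

for every $H\succeq0$ supported on the row space of one block. Here $S_{\mathcal U}^{-1}=E(E^\top SE)^{-1}E^\top\preceq S^{-1}$, where $E$ is a basis of $\mathcal U$.

To see this, work in $\mathcal U$ with the inner product given by $S$. For each block, fix an orthonormal basis of the orthogonal complement of $\mathcal U\cap\ker A_i$. This gives at most $kn$ unit vectors $v$. Start from $\widehat z=0$. While $|v^\top S(z-\widehat z)|>\eta/\sqrt k$ for some $v$, add $\pm\eta v/\sqrt k$ to $\widehat z$, with the matching sign. Each step lowers $\|z-\widehat z\|_S^2$ by at least $\eta^2/k$ and takes $O(L)$ bits to record. At the end, each of the relevant projections has length at most $\eta$, which gives (8).

*Encoding the centers.* The binary expansion of $t<T$ splits $[0,t]$ into at most $J$ windows $W$. Each is the left half of a window $V$ containing $t$.

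For each such pair $(W,V)$, let $\mathcal U$ be the common kernel of the blocks and faces of the $u_V$ nonsteady skeleton terms. Its codimension is at most $ku_V$. For every $t\in V$, the forms $S_t$ and $S_V$ agree on $\mathcal U$, so $(S_V)_{\mathcal U}^{-1}\preceq S_t^{-1}$.

Decompose $\Delta_W=z+z'$ orthogonally in $S_V$, with $z\in\mathcal U$. Encode $z$ by (8), noting that $\|z\|_{S_V}^2\le\langle S_V,Q_V\rangle$. Encode the at most $ku_V$ coordinates of $z'$ with $O(L)$ bits each, so that its error is at most $\eta$ in every $S_t$-norm. Adding the decoded increments yields points $\widehat x_t$ with

$$\|x_t-\widehat x_t\|_H\le2J\eta\,\langle H,S_t^{-1}\rangle^{1/2}\tag{9}$$

for all $H$ as in (8).

*Encoding the movement.* By the Johnson–Lindenstrauss lemma, there is a matrix $Y_V$ with $O(L)$ columns such that

$$A_iY_VY_V^\top A_i^\top\approx_2A_iQ_VA_i^\top\ \text{ for all }i,\qquad\langle S_V,Y_VY_V^\top\rangle\le2\langle S_V,Q_V\rangle.$$

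Encode its columns by (8), with $S=S_V$ and $\mathcal U=\mathbb R^d$. This gives

$$\|H^{1/2}(Y_V-\widehat Y_V)\|_F\le O(\sqrt L\,\eta)\,\langle H,S_V^{-1}\rangle^{1/2}.\tag{10}$$

By (6), the entire description, including the stopping time, has $dL^{O(1)}$ bits.

Define *decoded events* as in Step 2, using $\widehat x_a$ and $\widehat Y_V\widehat Y_V^\top$ in place of $x_a$ and $Q_V$. For $C\le2C_0$ and $\theta_0/16\le\theta\le1$, we claim that a $(C,\theta)$-event of either kind is a $(2C,\theta/16)$-event of the other kind.

Let $H$ be the Hessian in the given event. By (9) and (S1), the other point is in the domain and its Hessian is within a factor $2$ of $H$. If $\langle H,S_V^{-1}-S_a^{-1}\rangle\ge\theta/2$, the claim follows. Otherwise $\langle H,S_V^{-1}\rangle\le C+1$, and the movement contributes at least $\theta/2$. The sketch, the rounding (10) and the change of Hessian each lose at most a factor $2$, proving the claim.

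Let $\mathcal E$ consist of the decoded $(2C_0,\theta_0/16)$-events on completed windows. It contains the true $(C_0,\theta_0)$-events on those windows, so Step 2 gives (a). Each of its elements is a true $(4C_0,\theta_0/256)$-event, so Step 3 gives (b). Take $\mathcal F$ to be the collection of sets obtained from all descriptions of the permitted length. ∎

### 6.3 Running Time Analysis

*Proof of Theorem 1.* An output is made only when every block has a running episode. By Lemma 8 and (S1), it is feasible. We must bound the number of episodes, and show that the algorithm does not halt while a ball of radius $r$ remains feasible.

**Oblivious adversary.** Take $\Lambda\ge L^2$ to be an integer, and set

$$M=20\Lambda,\qquad 1/\gamma=32\Lambda.$$

Three further events hold w.h.p.

First, at most $2N$ blocks are sampled at each level, since at most $n2^{-q}$ coins are tossed at level $q$.

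Second, whenever a block completes $M$ episodes at a level, at least $M/4$ of the last $M-1$ are long. Indeed, each threshold is at least $1$ independently with probability $1/e$.

For the third event, fix $\mathcal E\in\mathcal F$ and $q<q^*$. Call a level-$q$ toss for block $i$ in round $t$ *marked* if $\mathcal E$ contains at least $M/4$ pairs $(i,V)$ with $V$ starting after $t$. For fixed $\mathcal E$, the mark is determined before the toss. Among the first $\lceil n2^{-q-1}\rceil$ marked tosses, the expected number of successes is at least $N/2$. The probability that this many tosses occur and fewer than $N/4$ succeed is at most

$$e^{-N/16}=e^{-2d\Lambda}.$$

A union bound excludes this for every $\mathcal E$ and $q$.

Now suppose that a regular run halts because more than $n2^{-q-1}$ blocks enter level $q+1$. Take $\mathcal E$ from Lemma 9. Each of these blocks had at least $M/4$ long episodes starting after the round of its level-$q$ toss. Distinct episodes contain distinct windows, so part (a) shows that all these tosses are marked.

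At least $N/4$ marked tosses therefore succeeded. They contribute at least $NM/16>N\Lambda$ pairs, contradicting part (b). The other halting conditions are excluded by Section 6.1 and Lemmas 4 and 6.

Below level $q^*$ there are at most $\sum_qMn2^{-q}\le2Mn$ episodes. At most $N$ blocks enter level $q^*$, and each starts at most one episode per round. Testing and tracking thus cost

$$\widetilde O\big(d(Mn+NT)\big)=\widetilde O(nd+d^3).$$

By (4), Lemma 6 adds $\widetilde O(d^3)$. The output changes at most once per round.

**Adaptive adversary.** Round each output to a grid of mesh $e^{-CL}$, for a large constant $C$. By (4) and Lemmas 4 and 8, the rounded point remains in the stored Dikin ellipsoids and in $\mathcal Q$. It is therefore feasible.

Fix the adversary's randomness. Its insertions are determined by at most $T$ rounded outputs and the positions at which they change. There are $e^{O(TdL)}$ such transcripts. Take the union of the families $\mathcal F$ over the corresponding insertion sequences.

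The same proof now applies with $1/\gamma=32\Lambda+C'TL=\widetilde O(d)$, for a large constant $C'$. The parameter $M$ is unchanged, and $N=\widetilde O(d^2)$. Episodes cost $\widetilde O(nd+d^4)$ and recentering costs $\widetilde O(d^5)$. ∎

*Proof of Corollary 2.* Add the constraint $c^\top x\le\tau$, relax every constraint and the box by $\varepsilon$, and rescale. If $\mathrm{OPT}\le\tau$, the resulting region contains a ball of radius $\varepsilon/(4R)$. This proves part 1.

For part 2, begin with $\tau=1+\delta$. Whenever the algorithm halts, multiply $\tau$ by $1+\delta$ and restart with fresh randomness. ∎

## 7 Incremental Empirical Risk Minimization

*Proof of Theorem 3.* Put $L=\log(ndU/\varepsilon)+L_0$. The algorithm runs in phases.

**Starting a phase.** Solve (2) on the current blocks to accuracy $\varepsilon/8$. Let $\overline u$ be the better of this solution and the previous one, padded with zeros. Put $\lambda=\lambda(\overline u)$ and $g=\tau-\lambda$. If $g\le\varepsilon$, halt and return $\overline u$.

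Otherwise set $\overline u_i=0$ for future blocks. Write $z_i=A_ix-c_i$, and define

$$D_i(x)=h_i(z_i)-\overline u_i^\top z_i\ge0.$$

On the cube, $\sum_iD_i(x)\le f(x)-\lambda$.

Put $\mu=g/(8\nu n)$, and associate with block $i$ the function

$$\psi_i(x)=\phi_i^*(z_i/\mu)-\overline u_i^\top z_i/\mu.$$

Conjugation preserves self-concordance, and the Hessian of the conjugate is the inverse Hessian of $\phi_i$ at the corresponding point [NN94]. Since $K_i$ is bounded, $\psi_i$ is finite everywhere and has Hessian at most $e^{O(L)}I$. Normalize $\min\phi_i=0$. By (S4), on the cube,

$$D_i/\mu-O(L)\le\psi_i\le D_i/\mu.\tag{11}$$

**The client.** Restart Algorithm 1 with $\gamma=1/(dL^2)$, and feed it the existing blocks followed by the new ones. Sample each $\psi_i$ once, with probability $p=\min\{1,d/(\gamma n)\}$. Track every block using the Hessian of $\psi_i$, and restart each episode as soon as it ends.

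At the start of an episode, store $u_i=\nabla\phi_i^*(z_i/\mu)\in K_i$. Maintain the affine minorant

$$\ell(x)=-b^\top x+\sum_iu_i^\top(A_ix-c_i)\le f(x),$$

at a cost of $O(d)$ per episode.

To bound its error, let $v=z_i(x_t)/\mu$ and $u'=\nabla\phi_i^*(v)$, so that $v=\nabla\phi_i(u')$. Lemma 8 and (S1) give $\|u'-u_i\|_{u'}\le1$. By (S3),

$$h_i(v)-u_i^\top v=\big(h_i(v)-u'^\top v\big)+(u'-u_i)^\top v\le\nu+\sqrt\nu.$$

Consequently $f(x_t)\le\ell(x_t)+g/4$. Once all current blocks have been processed, output $x_t$ if $\ell(x_t)\le\tau-g/4$. Otherwise supply the cut direction $\nabla\ell$. End the phase if this direction is zero, if $T$ rounds have occurred, or if a time budget of $\widetilde O(nd+d^5)$ is exhausted. Every output satisfies $f(x_t)\le\tau$.

**Progress in a phase.** Let $j^*$ be the last insertion after which $\min f\le\lambda+g/2$. Since the adversary is oblivious, $j^*$ is independent of this phase's randomness. We show that, with probability at least $1/2$, the phase answers every insertion through $j^*$.

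The objective is $e^{O(L)}$-Lipschitz. Thus the cube contains a ball of radius $e^{-O(L)}$ on which the objective at time $j^*$ is at most $\tau-g/4$. Losses are nonnegative, so every cut made through time $j^*$ contains this ball. By (11), the expected weighted sum of the normalized sampled terms at its center is at most

$$\gamma p\,(g/\mu+O(nL))=O(dL).$$

Their expected total weight is at most $d$. By Markov's inequality, Assumption B holds with probability at least $9/10$.

It remains to count episodes. By the Chernoff bound, w.h.p.,

$$p\sum_{i\le j}\min\{1,\|x'-x\|_{i,x}^2\}\le O\Big(dL+\sum_{i\le j,\ i\text{ sampled}}\min\{1,\|x'-x\|_{i,x}^2\}\Big)$$

for all prefixes $j$ and all pairs $x,x'$ in a grid of mesh $e^{-CL}$. There are $e^{O(dL)}$ such choices. The Hessian bound and (S1) extend the inequality to all pairs in the cube.

Apply it to the endpoints of each window $W=[a,b]$. At most $\lceil1/\gamma\rceil$ blocks sampled by the end of round $a$ are absent from $F_a$. The conditional expected number of episodes ended by the query is therefore

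$$O\big(\beta p^{-1}(dL+(D_W+1)/\gamma)\big).$$

By Lemma 5, these quantities sum to $\widetilde O(n+d^2)$. Markov's inequality and Lemmas 6 and 8 show that the time budget suffices with the claimed probability.

**Total cost.** If a phase ends after insertion $j^*$, the next static solution improves $\lambda$ by at least $g/2-\varepsilon/8\ge3g/8$. Other phases never decrease $\lambda$. Initially $g/\varepsilon\le e^{O(L)}$, so there are $O(L)$ phases w.h.p.

Finally, Theorem 1 of [LPT+25] solves (1) in time $\widetilde O(nd+d^6\sqrt n)\le\widetilde O(nd+d^{11})$ for constant-dimensional blocks with barrier oracles. Its dependence on the accuracy, the magnitude of the data and the inverse smallest singular value is logarithmic. Express the penalty in (2) by $2d$ interval variables. These make the program feasible and its smallest singular value at least $1$, so that theorem applies. When all blocks are intervals, [BLL+21] gives static time $\widetilde O(nd+d^{2.5})$ instead. ∎
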